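# A short proof of the decision tree approximation theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mehta and Raghavan showed that a Boolean function, given in a representation that allows satisfying assignments to be counted, can be approximated in quasi-polynomial time by a decision tree no larger than its smallest exact tree. We prove this with a four-line recursion and one induction. The recursion counts only leaves: it has no size budget and never computes the error of a tree. It needs only to recognize constant projections, so the theorem extends to classes, such as monotone formulas, for which counting is hard. Run on a random sample, the same recursion gives their theorem on proper learning under the uniform distribution, with fewer examples and without Chernoff bounds.

*Keywords:* Decision trees; Approximation of Boolean functions; Proper learning

## 1. Introduction

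A Boolean function may have a small decision tree and yet be presented in a form which gives no hint of that tree. Mehta and Raghavan [10] studied the following problem.

*Given a representation of a function $f$ of $n$ variables and a tolerance $\varepsilon$, construct a decision tree that differs from $f$ on at most an $\varepsilon$ fraction of the assignments and has at most $m$ nodes, where $m$ is the unknown size of the smallest decision tree for $f$.*

Their main theorem solves this problem for every sat-countable representation, in time polynomial in $|f|$ and $n^{\log(m/\varepsilon)}$. A companion theorem treats the case where only random examples of $f$ are available.

Their proof has three parts. A truncation lemma shows that some shallow tree of size at most $m$ has small error. A dynamic program finds a tree of least error for every short partial assignment and every size budget, trying all divisions of the budget between the two subtrees. An outer search then finds a budget that suffices.

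We minimize size instead of error. Our trees may answer "?" at depth $h$, but must otherwise be correct. The cheapest such tree has no more leaves than an exact tree, and each "?" leaf is reached by a $2^{-h}$ fraction of the assignments. The bound on size therefore gives the bound on error as well. Budgets, error computations and the separate truncation lemma all become unnecessary. Table 1 compares the resulting procedure with its nearest relatives.

**Table 1.** Procedures that search over trees of height at most $h$

| Procedure | Subproblem | Minimizes | Relation to the theorem |
|---|---|---|---|
| *FIND* [10] | Partial assignment and size budget | Error, then size | Proves it, with the truncation lemma |
| *Find* [3] | Partial assignment | Error | Does not keep the size within $m$ |
| *Consis* [7] | Partial assignment | Size | Fails unless a tree of height at most $h$ fits exactly |
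| *BUILD* (this paper) | Partial assignment | Weighted number of leaves | Proves it |

The closest earlier work is *Consis*, due to Bshouty and Haddad-Zaknoon [7, Lemma 3], which finds a smallest tree of bounded height consistent with a sample. Our recursion is theirs with one change: a branch unresolved at depth $h$ costs two leaves, whereas in *Consis* its cost is infinite. This change lets the recursion handle the entire truth table of a function that has no shallow exact tree. From *Consis* and Occam's razor they obtain a uniform-distribution learner whose sample size is, like ours, linear in $1/\varepsilon$. Its stated running time has an additional $\log\log n$ term in the exponent of $n$.

Blanc, Lange and Tan [3] simplified *FIND* by dropping the budget, and with it the size guarantee. The faster membership-query learner of Blanc, Lange, Qiao and Tan [1] keeps both. Recursion on projections with a test for constancy goes back to Ehrenfeucht and Haussler [8]. It is noted in [10, Section 5] that the algorithm of [8] can be run on an implicit truth table, although the resulting tree may have quasi-polynomial size. Early termination of that algorithm is used in [2] to learn with polynomial sample size and memory; a footnote there also mentions, without details, a combination of [8] and [10]. Hypotheses that may abstain were studied by Rivest and Sloan [11]. Our proofs assume none of these results.

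Section 2 fixes notation. Section 3 proves the approximation theorem, Section 4 proves the learning theorem, and Section 5 has closing remarks.

## 2. Preliminaries

Throughout, $f$ is a Boolean function of $n\ge 2$ variables, $0<\varepsilon,\delta<1$, and $\log$ has base 2.

A *decision tree* is either a leaf labeled 0 or 1, or a triple $(v,T_0,T_1)$ consisting of a variable and two decision trees. The triple evaluates as $T_b$ on assignments with $v=b$. The *size* $|T|$ is the number of nodes, so a tree with $s$ leaves has size $2s-1$. The *height* is the largest depth of a leaf. We write $\mathrm{dist}(T,f)$ for the fraction of $\{0,1\}^n$ on which $T$ and $f$ differ, and say that $T$ *$\varepsilon$-approximates* $f$ if $\mathrm{dist}(T,f)\le\varepsilon$.

A *partial tree* is defined in the same way, except that leaves may also be labeled "?". Its *weight* is its number of leaves, with each ?-leaf counted twice.

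A *partial assignment* $\alpha$ gives values to $|\alpha|$ of the variables and leaves the rest *free*. The empty one is $\lambda$, and $\alpha.v\leftarrow b$ extends $\alpha$ by setting the free variable $v$ to $b$. The *projection* $f_\alpha$ is the function of $n$ variables obtained by substituting the values of $\alpha$ into $f$.

Let $|f|$ be the size of the given representation of $f$. As in [10], a class of representations is *sat-countable* if two things can be computed in time polynomial in $|f|$ and $n$: a representation of any $f_\alpha$ within the class, and the number $\sharp f$ of satisfying assignments.

We need less. Call a class *constancy-testable* if one can decide in polynomial time whether $f_\alpha$ is constant and, if so, find its value. Every sat-countable class is constancy-testable, since one can check whether $\sharp f_\alpha$ is $0$ or $2^n$.

## 3. Constructing an approximating tree

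The procedure in Fig. 1 has two fixed parameters: an integer $h\ge0$ and a set $S\subseteq\{0,1\}^n$. We write $S_\alpha$ for the set of members of $S$ that extend $\alpha$.

```
BUILD(α)
01. if f has the same value b throughout S_α then return the leaf b;
02. if |α| = h then return the leaf ?;
03. foreach v free in α do T_v ← (v, BUILD(α.v←0), BUILD(α.v←1));
04. return a T_v of least weight.
```

**Fig. 1.** Algorithm *BUILD*. If $S_\alpha$ is empty, line 1 returns the leaf 0.

Line 3 is reached only if $S_\alpha$ has two distinct members, so a free variable exists. Three facts about $T=\mathit{BUILD}(\lambda)$ can be read off the figure.

- **(a)** For every $x\in S$, the value $T(x)$ is $f(x)$ or "?", since leaves labeled 0 or 1 come only from line 1.
- **(b)** $T$ has height at most $h$. Each ?-leaf is reached by exactly a $2^{-h}$ fraction of $\{0,1\}^n$, since its path tests $h$ distinct variables.
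- **(c)** Computing $T$ takes at most $\sum_{i=0}^h(2n)^i\le 2(2n)^h$ calls.

**Lemma 1.** *If $|\alpha|\le h$ and some decision tree with $s$ leaves agrees with $f$ on $S_\alpha$, then $\mathit{BUILD}(\alpha)$ has weight at most $s$.*

**Proof.** We use induction on $h-|\alpha|$. Let $U$ be the given tree; we may assume that $s$ is as small as possible. If the call returns in line 1, the weight is $1\le s$. Otherwise $f$ takes both values on $S_\alpha$, so $U$ has the form $(v,U_0,U_1)$ and $s\ge2$. This settles a return in line 2.

In the remaining case, note that $v$ is free in $\alpha$, for otherwise one of $U_0,U_1$ could replace $U$. Each $U_b$ agrees with $f$ on $S_{\alpha.v\leftarrow b}$. By induction, the weight of $T_v$ is at most the total number of leaves of $U_0$ and $U_1$, which is $s$. Line 4 returns a tree of no greater weight. □

**Theorem 1.** *Given $\varepsilon$ and a constancy-testable (in particular, a sat-countable) representation of $f$, one can deterministically find a decision tree of at most $m$ nodes that $\varepsilon$-approximates $f$, in time polynomial in $|f|$ and $n^{\log(m/\varepsilon)}$. Here $m$ is the size of the smallest decision tree for $f$, and need not be known.*

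**Proof.** Take $S=\{0,1\}^n$. This set is never listed, since line 1 is just the constancy test for $f_\alpha$. Run $\mathit{BUILD}(\lambda)$ for $h=0,1,2,\dots$ until it returns a tree with at most $\varepsilon2^h$ leaves labeled "?". Relabel those leaves 0 and output the tree.

By (a) and (b), the output $\varepsilon$-approximates $f$. By Lemma 1, each run returns a tree with no more leaves than the smallest decision tree for $f$, and hence with at most $m$ nodes. In particular, the loop stops no later than $H=\lceil\log(m/\varepsilon)\rceil$.

By (c), there are $O((2n)^H)$ calls in all. Each makes one constancy test and compares at most $n$ trees of fewer than $2^{H+1}$ nodes. A constant $f$ is settled by the first test. For any other $f$ we have $m\ge3$, so $H\le2\log(m/\varepsilon)$. Thus $n$, $2^H$ and $(2n)^H$ are all at most $n^{4\log(m/\varepsilon)}$, which gives the time bound. □

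This proves Theorem 1 of [10] under a weaker hypothesis. For example, a projection of a monotone function is constant exactly when setting all free variables to 0 and setting them all to 1 give the same value. The theorem therefore applies to monotone formulas and circuits, although counting is #P-complete already for monotone CNF formulas [12].

Mehta and Raghavan also observe that their output is smallest among trees of its height and accuracy. This is not part of their theorem, and *BUILD* does not promise it. For completeness we show that it too can be obtained without budgets, and even against trees of every height. The tool is the cost-complexity criterion of Breiman et al. [6], whose exact minimization is studied in [4, 9]. Nothing else in the paper depends on this proposition.

**Proposition 1.** *For sat-countable $f$, Theorem 1 holds with the additional guarantee that every decision tree smaller than the output has strictly larger error.*

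**Proof.** Fix $h$, and define the cost of a decision tree $T$ at $\alpha$ by
$$c_\alpha(T)=2^{-n}\,\bigl|\{x\text{ extending }\alpha: T(x)\ne f(x)\}\bigr|+2^{-h}|T|.$$
A cheapest tree is either a leaf, whose cost is found from $\sharp f_\alpha$, or a triple $(v,T_0,T_1)$ with $v$ free, whose cost is $2^{-h}+c_{\alpha.v\leftarrow0}(T_0)+c_{\alpha.v\leftarrow1}(T_1)$. When $|\alpha|=h$ it must be a leaf, because a leaf costs at most $2\cdot2^{-h}$ and any other tree at least $3\cdot2^{-h}$.

A recursion with at most $2(2n)^h$ calls therefore finds a tree $T$ that minimizes $c_\lambda$ over all decision trees, together with its cost. Comparison with a smallest exact tree gives
$$\mathrm{dist}(T,f)+2^{-h}|T|\le 2^{-h}m.$$
So $|T|\le m$, and trying $h=0,1,2,\dots$ reaches $\mathrm{dist}(T,f)\le\varepsilon$ no later than $h=\lceil\log(m/\varepsilon)\rceil$. A smaller tree with no greater error would be cheaper than $T$. □

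## 4. Learning from uniformly distributed examples

We now let $S$ be the set of assignments in a random sample. By (a), the partial tree never gives a wrong value on the sample. The elementary counting argument behind Occam's razor [5] therefore applies, and no error rates have to be estimated.

**Theorem 2.** *Let $f$ have a decision tree of at most $m$ nodes, and put $h=\lceil\log((m+1)/(2\varepsilon))\rceil$. Given $m$, $\varepsilon$ and*
$$r\ \ge\ \frac2\varepsilon\left(m\ln(n+3)+\ln\frac1\delta\right)$$
*independent, uniformly distributed examples $\langle x,f(x)\rangle$, one can find in time $r\,n^{O(h)}$ a decision tree $D$ of size at most $m$ and height at most $h$ such that*
$$\mathrm{Prob}[\mathrm{dist}(D,f)<\varepsilon]\ge1-\delta.$$

**Proof.** Compute $T=\mathit{BUILD}(\lambda)$, carrying out line 1 by a scan of the sample. Obtain $D$ by relabeling the ?-leaves 0. The height and time bounds follow from (b) and (c).

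By Lemma 1, $T$ has weight at most $(m+1)/2$. So it has at most $m$ nodes, and at most $(m+1)/4$ leaves labeled "?". By (b), it answers "?" on a fraction of $\{0,1\}^n$ that is at most $2^{-h}(m+1)/4\le\varepsilon/2$.

Call a partial tree *bad* if it outputs the wrong value $1-f(x)$ on at least an $\varepsilon/2$ fraction of all assignments $x$. If $T$ is not bad, then $\mathrm{dist}(D,f)<\varepsilon$. A fixed bad tree satisfies (a) with probability at most $(1-\varepsilon/2)^r\le e^{-\varepsilon r/2}$.

There are at most $(n+3)^m$ partial trees with at most $m$ nodes. Indeed, the preorder list of labels uses $n+3$ symbols, and it determines the tree even after being padded to length $m$. Hence $T$ is bad with probability at most $(n+3)^me^{-\varepsilon r/2}\le\delta$. □

Theorem 2 of [10] uses $(8/\varepsilon^2)(m\ln(4n)+\ln(4/\delta))$ examples, which exceeds the number required here. Its height parameter is the same; it is treated there as an integer, and we have made the rounding explicit.

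## 5. Conclusions

Both theorems of Mehta and Raghavan follow from Lemma 1. Once a tree may abstain at depth $h$, and must be correct elsewhere, keeping it small also keeps it accurate.

Their dynamic program does solve a further problem, that of finding a tree of least error for a prescribed size and height. Neither theorem needs this, but it is useful when $f$ is only close to a small tree, a situation in which exact constancy tests are too fragile. Can the best error attainable with $m$ nodes be matched to within $\varepsilon$, by a tree of at most $m$ nodes, using an equally short recursion without budgets?
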